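# A SHORT ANALYSIS OF THE INEXACT INCREMENTAL QUASI-SUBGRADIENT METHOD FOR QUASI-CONVEX FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Liu and Li estimated the asymptotic constraint violation of an incremental quasi-subgradient method for a consistent system of $m$ quasi-convex inequalities on a compact convex set, with bounded error and noise. We give a short, self-contained proof of their estimates for the constant, diminishing and dynamic stepsize rules. Their statements impose a Hölder condition at feasible points, while their proof also applies it between iterates. For the diminishing rule we need only the stated hypotheses. For the other two rules we also assume the Hölder condition on the constraint set, and a planar example shows that both estimates are false if this is omitted. The proof also lowers the factor $m^2$ in the constant stepsize tolerance to $3m-2$.

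**Keywords.** Quasi-convex feasibility problem; Incremental quasi-subgradient method; Deterministic noise; Hölder condition.

## 1. Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and continuous quasi-convex functions $f_1,\dots,f_m$ on $\mathbb R^n$, the quasi-convex feasibility problem (QFP) asks for a point of

$$S:=\{x\in X: F(x)\le 0\},\qquad\text{where } F:=\max_{i=1,\dots,m}f_i. \tag{1.1}$$

Cyclic subgradient methods for convex inequalities go back to Censor and Lent [1]. The quasi-convex problem was studied by Goffin, Luo and Ye [3], and subgradient methods for it appear in [2, 4, 8, 14]. Deterministic noise was analyzed by Nedić and Bertsekas [11] for convex minimization, and by Hu, Yang and Sim [7] for quasi-convex minimization.

Hu, Liu and Li [6] allowed an error of level $\varepsilon$ and a noise of level $R$ in the incremental method of [8]. Let $D$ be the diameter of $X$, and let $p$ and $L$ be the Hölder order and the largest Hölder modulus of the $f_i$. For a constant stepsize $v$, their main estimate [6, Theorem 3.1] is

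$$\liminf_{k\to\infty}F(x_k)\le T_v:=\varepsilon+2L\Big(\frac12 mRD+\frac14m^2(1+R)^2v\Big)^p. \tag{1.2}$$

Its companions [6, Theorems 3.2 and 3.3] are $\liminf_k F(x_k)\le T_0$ for the diminishing rule and $\limsup_k F(x_k)\le T_0$ for the dynamic rule.

One hypothesis needs a correction. The Hölder condition is stated in [6] only at points of $S$, but the proof of [6, Lemma 3.1] applies it between two iterates, neither of which need be feasible. Read literally, the constant and dynamic stepsize theorems are false (Example 3.1). We prove them with the Hölder inequality also assumed between points of $X$. This follows from the hypothesis of the earlier work [8, Assumption 2] and is presumably what was intended. We prove the diminishing stepsize theorem under its printed hypotheses.

The only earlier proof of these estimates known to us is that of [6], which adapts [8]. It replaces each of the $m$ inner products arising in a cycle by the $1/p$-th power of a constraint violation, using a lemma on positive parts and a lemma from [5]. It then transports all $m$ powers back to the start of the cycle, adds them, and discards all but one. Two separate applications of a lemma on weighted averages handle the constant and diminishing rules.

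We leave the inner products as they are. Their sum $A_k$ is small along a subsequence, because a squared distance cannot become negative. Function values enter afterwards, in one chain of inequalities for the most violated constraint. Neither the positive part functions nor the averaging lemma is needed, and a single estimate replaces the $m$ transports, which were also the source of the factor $m^2$.

For a single function, the idea of estimating inner products first and function values last is due to Nesterov; see [12, Section 3.2] and [13, Section 2]. The bound on the displacement within a cycle and the telescoping argument are standard [8, 10]. Our contribution is to apply Nesterov's idea to a whole noisy cycle, together with the sharper bounds and the correction that result.

Section 2 contains the notation and one elementary lemma. Section 3 recalls the method, proves the three estimates and gives two examples.

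## 2. Notations and preliminary results

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $a_+:=\max\{a,0\}$. The Euclidean projection onto $X$ is denoted by $\mathrm P_X$; it is nonexpansive. A function is quasi-convex if its sublevel sets are convex.

**Definition 2.1.** For $f:\mathbb R^n\to\mathbb R$, $z\in\mathbb R^n$ and $\varepsilon\ge0$, the set of $\varepsilon$-quasi-subgradients of $f$ at $z$ is

$$\partial^{\mathrm Q}_\varepsilon f(z):=\{g:\ \langle g,y-z\rangle\le0\ \text{ whenever } f(y)<f(z)-\varepsilon\}.$$

The next lemma is a form of an inequality of Konnov [9]; see [5, 6] for $\varepsilon>0$. We prove it with the test point used in [13, Lemma 1].

**Lemma 2.1.** *Let $L,p>0$ and $x^*\in\mathbb R^n$, and suppose that $f(y)\le L\|y-x^*\|^p$ for all $y\in\mathbb R^n$. If $f(z)>\varepsilon\ge0$ and $g\in\partial^{\mathrm Q}_\varepsilon f(z)$ is a unit vector, then $a:=\langle g,z-x^*\rangle$ satisfies*

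$$a\ge0\quad\text{and}\quad f(z)\le\varepsilon+La^p.$$

*Proof.* Since $f(x^*)\le0<f(z)-\varepsilon$, Definition 2.1 gives $a\ge0$. For $t>a$, the point $y:=x^*+tg$ has $\langle g,y-z\rangle=t-a>0$. Hence $f(z)-\varepsilon\le f(y)\le Lt^p$. Let $t\downarrow a$. □

## 3. The inexact quasi-subgradient method for the QFP

From now on $S\neq\emptyset$, and a point $x^*\in S$ is fixed. Assumptions 3.1–3.3 below are those of [6], where $L$ is called $L_{\max}$.

**Assumption 3.1.** There are $p\in(0,1]$ and $L>0$ such that, for all $x\in S$ and $y\in\mathbb R^n$,

$$|f_i(y)-f_i(x)|\le L\|y-x\|^p,\qquad i=1,\dots,m. \tag{3.1}$$

The following condition, discussed in the introduction, is assumed only where we say so.

**Condition (H).** Inequality (3.1) also holds for all $x,y\in X$.

### 3.1. Inexact incremental quasi-subgradient method

**Algorithm 1** ([6]). Take $x_0\in X$, stepsizes $v_k\ge0$ and error levels $\varepsilon_k\ge0$. For $k=0,1,\dots$, stop if $F(x_k)\le\varepsilon_k$. Otherwise put $z_{k,0}:=x_k$, compute

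$$z_{k,i}:=\mathrm P_X\big(z_{k,i-1}-v_k(g_{k,i}+r_{k,i})\big),\qquad i=1,\dots,m, \tag{3.2}$$

and put $x_{k+1}:=z_{k,m}$. The vectors in (3.2) are chosen as follows.

- If $f_i(z_{k,i-1})>\varepsilon_k$, then $g_{k,i}$ is a unit vector in $\partial^{\mathrm Q}_{\varepsilon_k}f_i(z_{k,i-1})$ and $r_{k,i}$ is a noise vector.
- Otherwise $g_{k,i}=r_{k,i}=0$, so that $z_{k,i}=z_{k,i-1}$.

A run that stops has reached $F(x_k)\le\varepsilon_k$. In what follows, $\{x_k\}$ is an infinite run of Algorithm 1.

### 3.2. Convergence analysis

**Assumption 3.2.** The set $X$ is compact and has diameter $D$.

**Assumption 3.3.** We have $\limsup_k\varepsilon_k=\varepsilon<\infty$, and $\|r_{k,i}\|\le R$ for all $k$ and $i$.

Put

$$A_k:=\sum_{i=1}^m\langle g_{k,i},z_{k,i-1}-x^*\rangle,\qquad c:=(1+R)^2,\qquad h_k:=(m-1)(1+R)v_k,$$

and let

$$\omega(t):=\sup\{f_i(x)-f_i(y):\ x,y\in X,\ \|x-y\|\le t,\ 1\le i\le m\}$$

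be the common modulus of continuity of the $f_i$ on $X$. Since $X$ is compact, $\omega$ is finite and $\omega(t)\to0$ as $t\to0$.

**Lemma 3.1.** *Under Assumptions 3.1–3.3, for every $k$ we have $A_k\ge0$ and*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2v_k\Big(A_k-mRD-\frac12mcv_k\Big), \tag{3.3}$$

$$F(x_k)\le\varepsilon_k+LA_k^p+\omega(h_k). \tag{3.4}$$

*If moreover $v_k\to v\in[0,\infty)$ and $\sum_kv_k=\infty$, then*

$$\liminf_{k\to\infty}A_k\le mRD+\frac12mcv. \tag{3.5}$$

*Proof.* Let $a_i$ be the $i$-th summand of $A_k$. Drop the projection in (3.2) by nonexpansiveness and expand the square. Since $|\langle r_{k,i},z_{k,i-1}-x^*\rangle|\le RD$ and $\|g_{k,i}+r_{k,i}\|\le1+R$, we get

$$\|z_{k,i}-x^*\|^2\le\|z_{k,i-1}-x^*\|^2-2v_ka_i+2v_kRD+cv_k^2.$$

Summation over $i$ gives (3.3).

For each $i$ we have $a_i\ge0$ and $f_i(z_{k,i-1})\le\varepsilon_k+La_i^p$. This is immediate if $g_{k,i}=0$. Otherwise it is Lemma 2.1, which applies by (3.1) and $f_i(x^*)\le0$. Choose $j$ with $f_j(x_k)=F(x_k)$. Each step (3.2) has length at most $(1+R)v_k$, so $\|x_k-z_{k,j-1}\|\le h_k$. Therefore

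$$F(x_k)\le f_j(z_{k,j-1})+\omega(h_k)\le\varepsilon_k+La_j^p+\omega(h_k),$$

and (3.4) follows from $a_j\le A_k$.

If (3.5) failed, the bracket in (3.3) would exceed some $\delta>0$ for all large $k$. Then $\sum_kv_k=\infty$ would force $\|x_k-x^*\|^2\to-\infty$, which is impossible. □

Under (H) we have $\omega(t)\le Lt^p$. As $t^p$ is concave and $h_k\le(m-1)cv_k$, inequality (3.4) then gives

$$F(x_k)\le\varepsilon_k+2L\Big(\frac{A_k+(m-1)cv_k}{2}\Big)^p. \tag{3.6}$$

Note also that $3m-2\le m^2$, since $(m-1)(m-2)\ge0$ for every integer $m$.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 and (H) hold, and let $v_k\equiv v>0$. Then*

$$\liminf_{k\to\infty}F(x_k)\le\varepsilon+2L\Big(\frac12mRD+\frac14(3m-2)(1+R)^2v\Big)^p\le T_v.$$

*Proof.* Pass to the limit in (3.6) along a subsequence on which $A_k$ tends to its lower limit, and use (3.5). □

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold, and let $v_k\to0$ and $\sum_kv_k=\infty$. Then*

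$$\liminf_{k\to\infty}F(x_k)\le\varepsilon+L(mRD)^p\le T_0.$$

*Proof.* Here $\omega(h_k)\to0$, so the first inequality follows in the same way from (3.4) and (3.5) with $v=0$. The second holds because $2^{1-p}\ge1$. □

**Theorem 3.3.** *Let Assumptions 3.1–3.3 and (H) hold, and let*

$$v_k=\frac{2\gamma_k}{m^2(1+R)^2}\bigg(\Big(\frac{F(x_k)-\varepsilon_k}{2L}\Big)^{1/p}-\frac12mRD\bigg)_+, \tag{3.7}$$

*where $0<\underline\gamma\le\gamma_k\le\overline\gamma<2$. Then $\limsup_{k\to\infty}F(x_k)\le T_0$.*

*Proof.* Define $b_k>0$ by $F(x_k)=\varepsilon_k+2L(b_k/2)^p$. Then (3.7) and (3.6) read

$$(b_k-mRD)_+=\frac{m^2cv_k}{\gamma_k}\qquad\text{and}\qquad A_k\ge b_k-(m-1)cv_k.$$

When $v_k>0$, substitution into (3.3) gives

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\Big(\frac{2m^2}{\overline\gamma}-(3m-2)\Big)cv_k^2,$$

and this is trivially true when $v_k=0$. The bracket is a positive constant, so $v_k\to0$. Since $\gamma_k\ge\underline\gamma$, it follows that $\limsup_kb_k\le mRD$, which gives the assertion. □

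**Remark 3.1.** (i) Without (H), inequalities (3.4) and (3.5) still give, for $v_k\equiv v>0$,

$$\liminf_{k\to\infty}F(x_k)\le\varepsilon+L\Big(mRD+\frac12mcv\Big)^p+\omega\big((m-1)(1+R)v\big).$$

This is a valid replacement for (1.2) under the printed hypotheses of [6].

(ii) The proofs need (H) only for the pairs $(x_k,z_{k,j-1})$ in Lemma 3.1. The proof in [6] applies the Hölder inequality to these pairs too.

(iii) The extensions in [6, Remarks 3.1(i) and 3.3] carry over. The constraints may be reordered in each cycle. If $R=0$ and (H) holds, then Assumption 3.2 can be dropped, with $RD$ read as $0$, because it served only to control the noise term and $\omega$.

The first example below shows that (H) cannot be omitted from Theorems 3.1 and 3.3, even with the larger tolerance $T_v$.

**Example 3.1.** Let $m=2$, $X=[0,2]\times[-1,1]$, $R=0$, $\varepsilon_k\equiv0$, and

$$f_1(s,t):=\max\{t,\ s/32\},\qquad f_2(s,t):=\max\big\{-t,\ \min\{1,\,8(s+t-2)\}\big\}.$$

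Each $f_i$ is a maximum of continuous monotone functions of linear forms, so it is continuous and quasi-convex. We have $S=\{0\}$ and $f_1(0)=f_2(0)=0$. The term $\min\{1,8(s+t-2)\}$ is at most $1$, and it is positive only where $\|(s,t)\|>1$. Thus $|f_i(y)|\le\|y\|$ on $\mathbb R^2$, and Assumptions 3.1–3.3 hold with $p=L=1$.

Let $u:=(2,\frac18)$ and $w:=(2,-\frac18)$. Then $f_1(u)=f_2(w)=\frac18$ and $F(u)=f_2(u)=1$. Since $f_1\ge t$ and $f_2\ge-t$, we have

$$(0,1)\in\partial^{\mathrm Q}_0f_1(u)\qquad\text{and}\qquad(0,-1)\in\partial^{\mathrm Q}_0f_2(w).$$

With these vectors, $x_0=u$ and $v_k\equiv\frac14$, each cycle moves from $u$ to $w$ and back. Hence $F(x_k)\equiv1$, whereas $T_{1/4}=\frac12$. Rule (3.7) with $\gamma_k\equiv1$ also gives $v_k\equiv\frac14$ and the same run, whereas $T_0=0$.

The second example shows that, for $p=1$, the stepsize term in Theorem 3.1 has the correct order in $m$.

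**Example 3.2.** Let $m\ge3$, $R=0$ and $\varepsilon_k\equiv0$. Let $u_0,u_1,\dots,u_m=u_0$ be the consecutive vertices of a regular $m$-gon in $\mathbb R^2$ with center $0$ and side $v$, and let $X$ be its circumscribed disc. Put $g_i:=(u_{i-1}-u_i)/v$ and $f_i(y):=\langle g_i,y\rangle$. Then $0\in S$, and Assumptions 3.1–3.3 and (H) hold with $p=L=1$.

Since $f_i(u_{i-1})=v/2>0$, Algorithm 1 with $x_0=u_0$ and $v_k\equiv v$ goes around the polygon, so $x_k\equiv u_0$. The unit vectors $g_i$ are equally spaced, so one of them makes an angle of at most $\pi/m$ with $u_0$. As $\|u_0\|=v/(2\sin(\pi/m))$, we obtain

$$F(x_k)\ge\frac v2\cot\frac\pi m\qquad\text{for all }k.$$

This lower bound is asymptotic to $mv/(2\pi)$ as $m\to\infty$, while the upper bound of Theorem 3.1 is $(3m-2)v/2$.
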